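# Expected polynomial-time localization of mobile robot networks from random encounters of constant edge-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of $N$ robots in $\mathbb R^m$ from noiseless odometry in a common frame, ranges measured when two nodes meet, and as few as one beacon. The problem is NP-hard in the worst case. We show that it is tractable on *every* encounter graph of large enough constant edge-connectivity, provided that the geometry of the encounters is random. Specifically, we assume that the relative positions at the encounters have a bounded joint density that changes by at most a factor $\Lambda$ when any one of them is reversed. Fix $m$, and let the graph be $Cm$-edge-connected, where $C$ depends only on $\Lambda$. Then a centralized algorithm finds all locations to within $2^{-b}$, with probability at least $1-2^{-b}$, in expected time polynomial in $b$ and the size of the problem.

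Edge-connectivity $m+1$ is necessary for uniqueness, so the requirement is optimal up to the factor $C$. The algorithm combines a convex relaxation with a search over small residual pieces. For $\Lambda=1$, we also determine the failure probability of the relaxation alone within a factor of two.

## I. Introduction

A robot that integrates its own motion knows its trajectory up to one unknown translation. Each range to another node gives one quadratic equation in these translations. Safavi and Khan [1] showed that motion lets a single beacon localize a whole network, and that the computation can be made linear. In their algorithm, a robot updates when it lies inside the simplex of $m+1$ neighbors and all distances among these $m+2$ nodes are available. Convergence follows if information from the beacon reaches every robot infinitely often, in periods called slices whose lengths are suitably controlled. The virtual convex hulls of [2] allow a simplex to be assembled over time.

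These results assume favorable local configurations, whereas uniqueness requires only a modest amount of global redundancy. We ask whether that redundancy already makes the locations efficiently computable. In other words, does motion remove the computational difficulty of localization, as well as the need for many beacons?

For static networks, localization is NP-hard [3], [4]. For $m\ge2$, the polynomial-time guarantees known to us require a lateration ordering [4], uniqueness even in higher dimensions [5], or a random geometric graph of at least logarithmic degree [6]. On the line, lattice reduction solves the average case [12]. The convex relaxation that we use goes back to [7]. In static networks it can only fix nodes inside the convex hull of the beacons [8]. A related relaxation has been used with odometry to initialize a local solver [9]. Uniqueness for bodies joined by generic bars is governed by edge-disjoint spanning trees [10], [11], but those results do not compute the solution.

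In this paper, we answer the question up to a constant factor, for encounters with random geometry. Theorem 1 gives an expected polynomial-time algorithm for every $Cm$-edge-connected encounter graph, and Theorem 2 shows that edge-connectivity $m+1$ is necessary. The graph may have bounded degree and arbitrarily large girth, and no pair of nodes has to meet twice. In such a network with one beacon, there is no triangle to test and no robot from which to start trilateration. In the language of slices, it is enough that the run splits into $\lceil Cm\rceil$ periods, of any lengths, each with a connected encounter graph.

The convex relaxation does not achieve this by itself. By Theorem 3, it fails with probability tending to one on large graphs of bounded degree, even when all encounter directions are symmetric. Our main step is to show that its failures are *local* inside a subgraph of small effective resistance. What it leaves undetermined splits into pieces whose sizes have exponential tails, and the tails are light enough to pay for an exhaustive search of each piece.

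We use several ideas from elsewhere. Subgraphs of small resistance were constructed by Alev, Anari, Lau and Oveis Gharan [13]. Easo, Severo and Tassion [14] bounded the number of minimal cuts exponentially in their size under a resistance hypothesis; see also [15]. We need a base close to one, which we obtain by counting spanning trees, and the first step of our Lemma 4 adapts an argument of [14]. Counting sign patterns goes back to Wendel [16] and is familiar in compressed sensing [17]. The identity behind Theorem 3 is a linear analogue of McDiarmid's relation between random orientations and percolation [18].

Section II formulates the problem, and Section III gives the algorithm and the main theorem. Sections IV and V prove it. Section VI treats the number of encounters needed. Section VII gives a motion model that satisfies our assumptions and discusses limitations, and Section VIII concludes.

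## II. Preliminaries and problem formulation

### A. System model

The position of node $i$ at time $k$ is $x_i^*+s_i(k)\in\mathbb R^m$, where $s_i(k)$ is known. For a robot, $x_i^*$ is its unknown initial location. For a beacon, $x_i^*=0$. We therefore merge all beacons into one vertex $0$ and put $V=\{0,1,\dots,N\}$.

An *encounter* $e=(i,j,k)$ is a range measurement between $i$ and $j$ at time $k$. The encounters form a loopless multigraph $G=(V,E)$ with $n$ edges. Write $\nabla_e x=x_i-x_j$ and
$$t_e=s_i(k)-s_j(k),\qquad w_e=t_e+\nabla_ex^*,\qquad d_e=\|w_e\|.$$
We scale the communication radius to one, so the relative position $w_e$ lies in the unit ball $\mathbb B$. The task is to recover $x^*$ from $G$ and the data $(t_e,d_e)$. This is equivalent to recovering the vectors $w_e$.

Suppose that $w_e$ is known for all $e$ in a set $D$. Then the differences $x_i^*-x_j^*$ within each component of $(V,D)$ are known and can be absorbed into the $t_e$. This leaves a problem of the same form, with the same vectors $w_e$, on the contracted graph $G/D$. Loops are always deleted.

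A *minor* is a connected graph, with at least one edge, obtained from $G$ by deletions and contractions. There are at most $3^n$ minors. A *block* is a maximal connected subgraph with at least one edge and no cut vertex. A *bond* is a cut both of whose sides induce connected subgraphs.

We write $R_H(u,v)$ for effective resistance in $H$, with unit resistors on the edges. Its maximum over $u,v$ is the *resistance diameter*. The standard facts that we use about resistances and spanning trees are in [19].

### B. A network-wide inclusion test

The convex relaxation is
$$\|t_e+\nabla_ex\|\le d_e\quad\text{for all }e. \tag{1}$$
For an error $y=x-x^*$, define
$$a_e(y)=w_e\cdot\nabla_ey,\qquad Q_e(y)=\|w_e+\nabla_ey\|^2-\|w_e\|^2=2a_e(y)+\|\nabla_ey\|^2 .$$
Thus (1) says that $Q_e(y)\le0$ for all $e$.

An edge $e$ of a minor $J$ is *pinned* in $J$ if there are weights $\omega_f\ge0$, $f\in E(J)$, with $\omega_e>0$ and $\sum_f\omega_fa_f=0$. For one robot and a beacon, this says that the origin is a convex combination of their relative positions. Pinning is thus a network-wide version of the inclusion test of [1].

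### C. Assumptions

We regard $G$ as fixed and $w=(w_e)_{e\in E}$ as random. Let $\mu$ be the uniform probability measure on $\mathbb B^E$, and let $L\ge1$ and $\Lambda\ge1$ be given.

**A0:** The initial locations satisfy $\|x_i^*\|\le2^L$. They may depend on $w$ in any way.

**A1:** The data $t_e,d_e$ are noiseless and can be read to any requested number of bits.

**A2:** The vector $w$ has a density $\varphi\le2^L$ with respect to $\mu$. Moreover, $\varphi(w')\le\Lambda\varphi(w)$ whenever $w'$ is obtained from $w$ by replacing one $w_e$ with $-w_e$.

Assumption A2 says that neither side of an encounter is overwhelmingly more likely than the other. It does not require independence. Section VII-A verifies it for a class of Markov motions.

## III. Localization algorithm

The algorithm works on one well-connected part of the network at a time. The following is a deterministic form of a consequence of [13], proved in Appendix A.

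**Lemma 1.** *In a loopless multigraph of minimum degree at least $\delta>0$, one can find in polynomial time a connected induced subgraph with at least two vertices and resistance diameter at most $1000/\delta$.*

**Algorithm 1.** Start with $D=\emptyset$. While $G/D$ has more than one vertex, perform the following round.

1. *Selection.* Apply Lemma 1 to $G/D$ to obtain a subgraph $H$.
2. *Convex step.* Consider (1) on $H$. Find the edges whose vector $t_e+\nabla_ex$ is constant on the feasible set. Record these vectors, add the edges to $D$, and contract them in $H$.
3. *Search step.* Solve the equations $\|t_e+\nabla_ex\|=d_e$ separately on each block of what remains of $H$. Record the vectors and add these edges to $D$.

Finally, recover $x^*$ by summing $w_e-t_e$ along a spanning tree in $D$.

Section V specifies how steps 2 and 3 are carried out in finite precision. Each round merges all of $H$ into a single vertex. Hence there are at most $N$ rounds, and *the sequence of selected graphs depends only on $G$*.

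**Theorem 1.** *For every $\Lambda\ge1$ there is a constant $C=O(\Lambda\log 2\Lambda)$, independent of $m$, with the following property. Fix $m$, assume A0–A2, and let $G$ be $Cm$-edge-connected. Given $L$ and $b\ge1$, Algorithm 1 returns $\hat x$ with*
$$\max_i\|\hat x_i-x_i^*\|\le2^{-b}$$
*with probability at least $1-2^{-b}$. Its expected number of bit operations is polynomial in $n$, $L$ and $b$, and it reads only polynomially many bits of the data.*

## IV. Analysis of the algorithm

### A. What the two steps determine

The next lemma says that both steps are correct, and that their condition numbers have polynomially many bits. It is proved in Appendix B.

**Lemma 2.** *There is $c_1=c_1(m)$ with the following property. Let $0<\theta<1$ and $K=n^2(2/\theta)^{2n}$. For all $w$ outside a set of $\mu$-measure at most $c_1^n\theta$, the following hold for every minor $J$, every $y\in(\mathbb R^m)^{V(J)}$ and every $\eta\in[0,1]$.*

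*(a) If $a_f(y)\le\eta$ for all $f\in E(J)$, then $\|\nabla_ey\|\le K\eta$ for every edge $e$ pinned in $J$.*

*(b) If $J$ is $2(m+3)$-edge-connected and $|Q_f(y)|\le\eta$ for all $f\in E(J)$, then $\|\nabla_ey\|\le K\eta$ for every $e\in E(J)$.*

Letting $\theta\to0$ shows that both statements hold almost surely with $\eta=0$.

**Lemma 3.** *Almost surely, every minor $J$ admits a $y$ with $\nabla_ey=0$ on its pinned edges and $a_e(y)<0$ on all its other edges. The edges whose vector is constant on the feasible set of (1) on $J$ are exactly the pinned edges.*

*Proof.* Tucker's theorem of the alternative [20] gives a $y$ with $a_e(y)\le0$ on all edges, strictly on those that are not pinned. By Lemma 2(a), $\nabla_ey=0$ on pinned edges. A small positive multiple of $y$ therefore satisfies all the inequalities $Q_e\le0$, and it changes the vector of every unpinned edge. Conversely, every feasible error has $a_f\le0$ for all $f$, so by Lemma 2(a) it changes no pinned vector. ∎

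### B. Counting cuts in a graph of small resistance

Throughout this subsection, $H$ is a connected loopless multigraph with resistance diameter at most $\rho\le1/2$. We use the bound $\sum_{j\le\alpha q}\binom qj\le(\mathrm e/\alpha)^{\alpha q}$ for $0<\alpha\le1$.

**Lemma 4.** *Every cut of $H$ has at least $1/\rho$ edges. At most $(9/\rho)^{6\rho q}$ bonds of size $q$ contain a given edge.*

The base of this exponential tends to one as $\rho\to0$, and the bound does not depend on the size of $H$. Both facts are needed below.

*Proof.* Let $\mathcal T$ be a uniform spanning tree of $H$. By Kirchhoff's formula, each edge lies in $\mathcal T$ with probability at most $\rho$. So every cut $F$ of size $q$ satisfies
$$1\le\mathbb E|\mathcal T\cap F|\le\rho q. \tag{2}$$
This proves the first claim.

Now let $F$ be a bond of size $q$ with sides $S,S'$. Write $\tau(S)$, $\tau(S')$ and $\tau(H)$ for the numbers of spanning trees of $H[S]$, $H[S']$ and $H$. We show that
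$$\tau(H)\le(9/\rho)^{6\rho q}\,\tau(S)\tau(S'). \tag{3}$$
This suffices. Indeed, a bond containing $e_0$ is the fundamental cut of $e_0$ in exactly $\tau(S)\tau(S')$ spanning trees, and each tree gives at most one such bond.

*Step 1: the boundary has a short tour.* Let $B$ be the set of endpoints of $F$ in $S$, and let $R_S$ be resistance in $H[S]$. We claim that every subset of $B$ has an ordering $b_1,\dots,b_r$ with
$$\sum_{i<r}R_S(b_i,b_{i+1})\le36q. \tag{4}$$

Assume $|B|\ge2$, and reduce the network $H[S]$ to the vertex set $B$ by taking the Schur complement. This gives conductances $c_{uv}\ge0$ on pairs in $B$ and preserves $R_S$.

Consider a partition of $B$ into two nonempty sets. The total conductance between them equals the energy $\mathcal E$ of the function $h:S\to[0,1]$ that is $0$ on one set, $1$ on the other, and harmonic on $S\setminus B$. Put $g=\min(h,1-h)$ on $S$ and $g=0$ on $S'$. Since $g$ vanishes on $B$, its energy in $H$ is at most $\mathcal E$. Hence $g^2\le\rho\mathcal E\le\mathcal E$ everywhere.

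If $\mathcal E<1/9$, then $h$ takes no value in $[1/3,2/3]$, and it changes by less than $1/3$ along each edge. This is impossible, because $H[S]$ is connected. So every cut of the reduced network has conductance at least $1/9$.

Let $\nu(s)$ be the number of components of the graph on $B$ that joins the pairs with $R_S\le s$. When $\nu(s)\ge2$, summing the cut bound over the components gives
$$\nu(s)\le18\sum_{\{u,v\}:\,R_S(u,v)>s}c_{uv}.$$
A minimum spanning tree of $B$ for the metric $R_S$ therefore has length
$$\int_0^\infty(\nu(s)-1)\,ds\le18\sum_{\{u,v\}}c_{uv}R_S(u,v)=18(|B|-1),$$
where the equality is Foster's theorem. Walking around this tree and taking shortcuts proves (4).

*Step 2: trees with a prescribed trace on $F$.* Fix $I\subseteq F$ with $|I|=j\ge1$. A spanning tree that meets $F$ in exactly $I$ restricts to a spanning forest of $H[S]$ in which every component contains an endpoint of $I$.

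Join these endpoints by a path of new edges, in the order given by (4). Each such forest extends to a spanning tree of the enlarged graph using new edges only, and different forests give different trees. Adding an edge $uv$ multiplies the number of spanning trees by $1+R(u,v)$, and it does not increase any resistance. By (4) and the arithmetic–geometric mean inequality, there are at most $\tau(S)(1+36q/j)^j$ such forests. The same bound holds on $S'$.

*Step 3: summation.* By (2), at least half of all spanning trees have at most $2\rho q$ edges in $F$. Since $(1+36q/j)^j$ increases with $j$,
$$\tau(H)\le2\,(\mathrm e/2\rho)^{2\rho q}\,(19/\rho)^{4\rho q}\,\tau(S)\tau(S').$$
Now (3) follows from $\rho q\ge1$ and $2(\mathrm e/2)^2\,19^4<9^6$. ∎

Consider a partition of $V(H)$ into $p\ge2$ parts such that each part, and the complement of each part, induces a connected subgraph. We call the set of edges joining different parts a *wall*. A wall $F$ determines its parts, since they are the components of $H-F$.

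**Lemma 5.** *A wall of size $q$ has $p\le2\rho q$ parts. At most $(9/\rho)^{16\rho q}$ walls of size $q$ contain a given edge $e_0$.*

*Proof.* The boundaries of the parts are bonds. Their sizes $q_i$ are at least $1/\rho$ and sum to $2q$, so $p\le2\rho q$.

We encode a wall by breadth-first search. Write down the boundary of a part incident with $e_0$, in a fixed order of the edges. Scan the list. Whenever an edge leads to a new part, append the boundary of that part. The final list has length $2q$.

Record the $p-1$ positions at which a new bond begins, and the $p-1$ positions at which a new part is discovered. Each of these two sets has at most $(\mathrm e/\rho)^{2\rho q}$ possible values. Given both sets, each bond has a known size, and it contains either $e_0$ or an edge identified by the earlier bonds. By Lemma 4, there are at most $\prod_i(9/\rho)^{6\rho q_i}=(9/\rho)^{12\rho q}$ ways to choose the bonds in turn. Multiplying the three bounds proves the lemma. ∎

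### C. The convex step leaves small blocks

**Lemma 6.** *Assume A2. Let $0<\xi\le1/8$ satisfy $18\xi\log(9/\xi)\le1/(4\Lambda)$. Let $H$ be a fixed minor with resistance diameter at most $\rho=\xi/m$, and let $Z$ be its set of pinned edges. Then the expected number of blocks of $H/Z$ with $q$ edges is at most $n\,\mathrm e^{-q/(4\Lambda)}$.*

*Proof.* Let $F$ be the edge set of such a block. The graph $H-F$ has one component for each vertex of the block. A block remains connected when one vertex is removed, so $F$ is a wall of $H$.

The vector $y$ of Lemma 3 is well defined on $H/Z$. Assign to each part of the wall the value of $y$ at the corresponding vertex of the block. This shows that the following event occurs:
$$\mathcal A_F:\quad\text{some }y'\text{, constant on each part of }F\text{, has }a_e(y')<0\text{ for all }e\in F.$$

We now fix a wall $F$ of size $q$, with $p$ parts, and bound $\mathbb P(\mathcal A_F)$. Condition on the unordered pairs $\{w_e,-w_e\}$, $e\in E$. This fixes the $q$ hyperplanes $a_e=0$, $e\in F$, in a space of dimension $mp\le2\xi q$. The choices of signs on $F$ for which $\mathcal A_F$ occurs correspond to distinct regions of this arrangement. Their number is at most
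$$\sum_{j\le mp}\binom qj\le(\mathrm e/2\xi)^{2\xi q}.$$

By A2, each value of one sign has conditional probability at most $\Lambda/(1+\Lambda)$, whatever the other signs are. So each choice of signs on $F$ has probability at most $\mathrm e^{-q/(2\Lambda)}$.

Sum over walls using Lemma 5. Since $\rho\le\xi$ and $x\log(9/x)$ increases on $(0,1]$, the expected number of blocks is at most
$$n\,(9/\xi)^{16\xi q}\,(\mathrm e/2\xi)^{2\xi q}\,\mathrm e^{-q/(2\Lambda)}\le n\,\mathrm e^{-q/(4\Lambda)}.\qquad∎$$

## V. Localization in finite precision

We now prove Theorem 1, using two standard algorithms.

**(F1)** [21] Consider a set defined by rational constraints of the form $\|Az+t\|\le d$. Suppose that it lies in a known ball of radius $R$ and contains some ball of radius $r$. The ellipsoid method computes the maximum of a rational linear function on this set to within $\eta$, in time polynomial in the encoding length, $\log R$, $\log(1/r)$ and $\log(1/\eta)$.

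**(F2)** [22] There is an absolute constant $c_0$ with the following property. Let $P$ be a rational polynomial of degree at most four in $\nu$ variables, with encoding length at most $\ell$. Suppose that $\{P\le0\}$ lies in the ball of radius $2^\ell$. In $\mathrm e^{c_0\nu}\ell^{c_0}$ bit operations, one can decide whether this set is empty and, if it is not, find a rational point within $2^{-\ell}$ of it.

*Proof of Theorem 1.*

**Parameters.** Choose $\xi$ of order $1/(\Lambda\log2\Lambda)$ that satisfies the hypotheses of Lemma 6 and also $2c_0\xi\le1/(8\Lambda)$. Put $C=1000/\xi$ and $\rho=\xi/m$. Every contraction of $G$ with more than one vertex has minimum degree at least $Cm$. So every selected $H$ has resistance diameter at most $\rho$.

Let $\theta$ be the largest power of two with
$$2^Lc_1^n\theta\le2^{-b}\mathrm e^{-c_0mn},$$
and take $K$ from Lemma 2. Call $w$ *good* if the conclusions of that lemma hold. By A2, $w$ fails to be good with probability at most $2^{-b}\mathrm e^{-c_0mn}$.

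Put $U=100mn^2K$. We read the data, and round all recorded vectors, to accuracy $\varepsilon_0=2^{-b}U^{-(2N+2)}$. This requires polynomially many bits. We first treat good $w$.

**Contraction.** Suppose that the recorded vectors have errors at most $\varepsilon\ge\varepsilon_0$. Choose a root and a spanning tree in each component of $(V,D)$. Summing along the tree estimates each $x_i^*-x^*_{\mathrm{root}}$ to within $2n\varepsilon$. Absorbing these estimates into the data gives rational $\hat t_e,\hat d_e$ on $G/D$ such that
$$\|\hat t_e+\nabla_ez^*-w_e\|\le\eta,\qquad|\hat d_e-d_e|\le\eta,\qquad\eta=5n\varepsilon, \tag{5}$$
where $z^*$ lists the true initial locations of the roots.

In each subproblem we fix the variable of one vertex at zero and translate $z^*$ accordingly. By A0, the feasible sets below lie in a ball of radius $O(n2^L)$. We will have $\varepsilon\le U^{-2}$ throughout, so in particular $13n\eta\le1$.

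**Convex step.** Let $\mathcal K$ be the set of $z$ with $\|\hat t_e+\nabla_ez\|\le\hat d_e+3\eta$ for all $e\in E(H)$. By (5), it contains the ball of radius $\eta/2$ about $z^*$.

For $z\in\mathcal K$, the error $y=z-z^*$ satisfies $\|w_e+\nabla_ey\|\le d_e+5\eta$. Hence $Q_e(y)\le12\eta$ and $a_e(y)\le6\eta$. By Lemma 2(a), if $e$ is pinned, then each coordinate of $\hat t_e+\nabla_ez$ varies by at most $12K\eta$ over $\mathcal K$.

Using (F1), compute the maximum and minimum of each such coordinate to within $\eta$, for every edge of $H$. Accept an edge if its $m$ computed ranges all have length at most $14K\eta$, and record its vector of computed maxima. The accepted set $Z'$ contains the pinned set $Z$. Since $z^*\in\mathcal K$, every recorded vector has error at most $18mK\eta$.

**Search step.** Recompute (5) with the new $D$ and the new $\varepsilon$. Let $J$ be a block of $H/Z'$. Use (F2) to find a point within $\eta$ of the set
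$$\sum_{e\in E(J)}\big(\|\hat t_e+\nabla_ez\|^2-\hat d_e^{\,2}\big)^2\le25n\eta^2. \tag{6}$$
This set contains $z^*$, because each bracket is at most $5\eta$ in absolute value there.

At any point $z$ of (6), each bracket is at most $5n\eta$ in absolute value, and so $\|\hat t_e+\nabla_ez\|\le2$. Then (5) gives
$$|Q_e(z-z^*)|\le5n\eta+5\eta+3\eta\le13n\eta.$$
The block $J$ is a contraction of $H$, so its edge-connectivity is at least $1/\rho\ge8m\ge2(m+3)$. Lemma 2(b) applies. The vectors $\hat t_e+\nabla_e\hat z$ at the computed point $\hat z$, which we record, therefore have errors at most $16nK\eta$.

**Accuracy.** Including rounding, each of the at most $2N$ steps multiplies $\varepsilon$ by at most $U$. Thus $\varepsilon\le2^{-b}U^{-2}$ throughout. The final locations have errors at most $2n\varepsilon\le2^{-b}$.

**Running time.** Everything except the calls to (F2) takes polynomial time. A block of $H/Z'$ with $q'$ edges has minimum degree at least $1/\rho$, and hence at most $2\rho q'$ vertices. Its search costs $\mathrm e^{2c_0\xi q'}\le\mathrm e^{q'/(8\Lambda)}$ times a polynomial.

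Since $Z'\supseteq Z$, the edge set of this block lies within one block of $H/Z$. A block of $H/Z$ with $q$ edges contains at most $q$ such blocks. As $H$ depends only on $G$, Lemma 6 applies to it. The contribution of good $w$ to the expected search cost of a round is therefore at most a polynomial times
$$\sum_{q\ge1}q\,\mathrm e^{q/(8\Lambda)}\cdot n\,\mathrm e^{-q/(4\Lambda)}=O(\Lambda^2n).$$

To handle the remaining $w$, we let the algorithm stop if a recorded vector has norm above two, if (6) is empty, or if an ellipsoid run exceeds its time bound. None of these happens for good $w$. The cost is then always at most $\mathrm e^{c_0mn}$ times a polynomial. By the choice of $\theta$, the remaining $w$ also contribute only a polynomial to the expectation. ∎

## VI. How many encounters are necessary?

The connectivity in Theorem 1 cannot be lowered by more than a constant factor.

**Theorem 2.** *Suppose that $w$ has a density and $G$ has a cut with at most $m$ edges. Then almost surely some $x\ne x^*$, with $x_0=0$, gives the same ranges as $x^*$.*

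*Proof.* Let $S$ be the side that does not contain $0$, and orient the cut edges so that their first endpoints lie in $S$. Their vectors $w_e$ are almost surely linearly independent. Choose $u\ne0$ with $u\cdot w_e=-1$ on the cut, and put $v=2u/\|u\|^2$. Then $2w_e\cdot v+\|v\|^2=0$ on the cut. Translating all robots of $S$ by $v$ preserves every range. ∎

We next determine what the relaxation achieves alone, when the encounter directions are symmetric.

**Theorem 3.** *Let $G$ be connected, and assume A2 with $\Lambda=1$. Form $A\subseteq E$ by keeping each edge independently with probability $1/2$. Let $\pi$ be the probability that $A$ does not contain $m$ edge-disjoint spanning trees of $G$. Then*
$$\pi\le\mathbb P\big(\text{(1) has a solution }x\ne x^*\text{ with }x_0=0\big)\le2\pi.$$

*Proof.* Regard the $a_e$ as linear forms on $\{y:y_0=0\}\cong\mathbb R^{mN}$, and let $\mathcal C$ be the convex cone that they generate.

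If $\mathcal C$ is the whole dual space, then (1) forces $y=0$. Conversely, suppose that the solution is unique. By Lemma 3, all edges are pinned, so $\mathcal C$ is a subspace. By Lemma 2(a), its annihilator is zero. Thus, almost surely, uniqueness holds exactly when $\mathcal C$ is the whole dual space.

Almost surely, the forms $a_e$, $e\in A$, span the dual space exactly when $A$ contains $m$ edge-disjoint spanning trees [11]. To see this, expand an $mN\times mN$ determinant along its $m$ groups of coordinates. The result is a signed sum of distinct monomials, one for each ordered partition of its rows into $m$ spanning trees.

Condition on the pairs $\{w_e,-w_e\}$. The signs are then independent and uniform. Choose a form $v$ outside every proper subspace spanned by some of the $a_e$. For any convex cone $\mathcal C'$ and any form $a$, convexity gives
$$\mathbf 1[v\in\mathcal C'+\mathbb R_+a]+\mathbf 1[v\in\mathcal C'-\mathbb R_+a]=\mathbf 1[v\in\mathcal C']+\mathbf 1[v\in\mathcal C'+\mathbb Ra].$$
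So we may replace each randomly signed ray, one edge at a time, by the whole line or by nothing, with equal probabilities. This does not change the probability that the cone contains $v$. Hence
$$\mathbb P(v\in\mathcal C)=\mathbb P\big(v\in\operatorname{span}\{a_e:e\in A\}\big)=1-\pi,$$
and the same holds for $-v$.

The largest subspace contained in $\mathcal C$ is spanned by some of the $a_e$. So $\mathcal C$ is the whole dual space exactly when it contains both $v$ and $-v$. Both bounds follow. ∎

Theorem 3 has two consequences.

(i) Without $m$ edge-disjoint spanning trees, the Jacobian of the squared ranges is everywhere rank deficient. Almost surely it has its maximal rank at $x^*$, so $x^*$ is not even an isolated solution. Now suppose that each pair meets at the times of an independent Poisson process, with arbitrary rates, and that A2 holds with $\Lambda=1$ given the graph. Keeping half of the encounters is the same as halving the observation time. Thus, if the locations are determined at time $T$ with probability at least $1-\pi$, then (1) determines them at time $2T$ with probability at least $1-2\pi$.

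(ii) If $G$ has maximum degree $\Delta$, it has $(N+1)/(\Delta+1)$ pairwise nonadjacent vertices. These are isolated in $A$ independently, each with probability at least $2^{-\Delta}$. So $\pi\to1$ as $N\to\infty$ with $\Delta$ fixed, and the relaxation alone cannot give Theorem 1.

## VII. Remarks

### A. A motion model that satisfies A2

**Proposition 1.** *Let one beacon and $N$ robots move independently for $T$ steps in a bounded open region, from arbitrary initial points. Suppose that every step has a transition density $g\le\bar g$ on the region, with $\log g$ being $\lambda$-Lipschitz in each argument. At each time $1,\dots,T$, let two nodes measure their range if they are mutual nearest neighbors at distance at most one.*

*Then, outside a set of encounter lists of total probability at most $2^{-b}$, A2 holds conditionally on the list, with $\Lambda=\mathrm e^{4\lambda}$ and*
$$L=b+(N+1)T\log_2\!\big((N+1)\max\{1,\bar g\operatorname{vol}\mathbb B\}\big).$$

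*Proof.* For an encounter $e=(i,j,k)$, exchange the positions of $i$ and $j$ at time $k$ only. This map preserves Lebesgue measure and the list of encounters. It reverses $w_e$ and leaves the other relative positions unchanged, because the encounters at time $k$ are disjoint pairs. It alters four transition factors, each by a factor of at most $\mathrm e^\lambda$. This gives $\Lambda$.

For a fixed list of $n\le(N+1)T$ encounters, successive conditioning bounds the unconditional Lebesgue density of $w$ by $\bar g^{\,n}$. There are at most $(N+1)^{(N+1)T}$ lists. Discard those of probability less than $2^{-b}(N+1)^{-(N+1)T}$. For any other list, dividing by its probability gives the bound on the conditional density. ∎

Here $\Lambda$ does not depend on $N$ or $T$. Enlarging $L$ to cover the region gives A0. For each of the retained lists, Theorem 1 therefore applies whenever the encounter graph is $Cm$-edge-connected.

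### B. Scope and limitations

Connectivity alone cannot replace A2. A static network may repeat each range any number of times, and this leaves the hard instances of [3], [4] unchanged.

Algorithm 1 is centralized, unlike that of [1], and the constant $C$ from our proof is far too large for practical use. The proof tolerates data errors of size $\varepsilon_0$, which is exponentially small. We make no claim for larger noise or for odometry drift. Proposition 1 does not cover the compactly supported steps used in the simulations of [1].

## VIII. Conclusions

Suppose that odometry and ranges are noiseless, and that the encounter geometry is random in the sense of A2. Then the edge-connectivity needed to compute the robot locations in expected polynomial time is within a constant factor of the edge-connectivity needed for them to be unique. This holds for every encounter graph and with a single beacon. The reason is that, inside a subgraph of small resistance, the convex relaxation can fail only along walls. There are few walls of each size, and failure along a large one is exponentially unlikely.

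## Appendix A: Proof of Lemma 1

We follow the potential sweep of [13]. Put $\kappa=\delta/2$, and let $E[S]$ denote the set of edges inside $S$. Call a nonempty set $S$ *dense* if
$$|E[S]|>\kappa\big(|S|-|S|^{2/3}\big).$$
The whole vertex set is dense, and no singleton is.

Suppose that a dense set splits into two sets that are not dense, of sizes $a\le a'$. Then the number of edges between them exceeds
$$\kappa\big(a^{2/3}+a'^{\,2/3}-(a+a')^{2/3}\big)\ge\kappa a^{2/3}/3. \tag{7}$$

Start with $S$ equal to the whole vertex set. If the graph induced on $S$ is disconnected, split $S$ into two sets with no edge between them. By (7), one of them is dense, and we replace $S$ by it.

Otherwise, for each pair $u\ne v$ in $S$, compute the potential of a unit current from $u$ to $v$ in the induced graph. Order $S$ by decreasing potential, with $u$ first and $v$ last. If a proper initial or final segment is dense, replace $S$ by it. This process stops in polynomial time at a connected dense set $S$.

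Fix $u,v$. Let $A$ be an initial segment with $|A|\le|S|/2$, let $c$ be the number of edges from $A$ to $S\setminus A$, and put $\zeta=|E[A]|/\kappa\le|A|$. By (7),
$$c\ge(\kappa/3)\max(1,\zeta)^{2/3}.$$
The currents on these $c$ edges are nonnegative and sum to one, so at least half of them are at most $2/c$. Enlarge $A$ by lowering its potential threshold by $2/c$. This adds at least $c/2$ inner edges. Thus $\zeta$ increases by at least $\max(1,\zeta)^{2/3}/6$, while the threshold drops by at most $(6/\kappa)\max(1,\zeta)^{-2/3}$.

Start from $A=\{u\}$ and repeat until $|A|>|S|/2$. There are at most six steps with $\zeta<1$, and at most $7\cdot2^{j/3}$ steps with $2^j\le\zeta<2^{j+1}$. The total drop is at most
$$\frac1\kappa\Big(36+42\sum_{j\ge0}2^{-j/3}\Big)<\frac{240}\kappa.$$
So more than half of $S$ has potential within $240/\kappa$ of that of $u$. The same holds for $v$, and the two sets intersect. Hence the resistance between $u$ and $v$ is at most $480/\kappa\le1000/\delta$. ∎

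## Appendix B: Proof of Lemma 2

Probabilities here refer to $\mu$, and $c$ denotes constants that depend only on $m$. It suffices to treat one minor $J$, since the union over all minors costs a factor $3^n$. We may assume $\theta\le1/(2\sqrt m)$, since otherwise the claim is vacuous for large $c_1$. We use the fact that a slab of width $s$ contains $w_e$ with probability at most $cs$.

**Part (a).** Consider the matrix with rows $a_f$, $f\in E(J)$. Each $s\times s$ subdeterminant is an integer multilinear form in $s$ of the vectors $w_f$.

If this form is not identically zero, then its absolute value is below $\theta^s$ with probability at most $cs\theta$. This follows by induction on $s$. Write the form as $w_f\cdot P$, apply the inductive bound to a nonzero coordinate of $P$, and then apply the slab bound to $w_f$.

There are at most $c^n$ subdeterminants. So, outside an event of probability $c^n\theta$, each of them either vanishes identically or has absolute value at least $\theta^n$. Assume this, and put $K_0=(2/\theta)^n$.

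Let $e$ be pinned. Decomposing a nonnegative dependency into extreme rays gives a minimally dependent set $\Gamma\ni e$ whose dependency has positive coefficients. The rows have norm at most $\sqrt2$. By Cramer's rule and Hadamard's inequality, each $f\in\Gamma$ satisfies
$$-a_f=\sum_{g\in\Gamma\setminus\{f\}}\gamma_ga_g,\qquad0<\gamma_g\le K_0.$$
The hypothesis of (a) therefore gives $|a_f(y)|\le nK_0\eta$ for all $f\in\Gamma$.

All $|\Gamma|\times|\Gamma|$ subdeterminants on the rows $\Gamma$ vanish at $w$, so they vanish identically. In particular, they vanish when $w_e$ is replaced by any unit vector $v$. The form $y\mapsto v\cdot\nabla_ey$ is thus a combination of the independent rows $\Gamma\setminus\{e\}$, again with coefficients at most $K_0$ in absolute value. Hence $\|\nabla_ey\|\le n^2K_0^2\eta=K\eta$.

**Part (b).** By the Nash-Williams–Tutte theorem [23], $J$ has $m+3$ edge-disjoint spanning trees. Suppose that some $y$ and $\eta\le1$ satisfy $|Q_f(y)|\le\eta$ for all $f$, but
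$$\sigma:=\max_f\|\nabla_fy\|>\eta/\theta.$$
Since $K\ge1/\theta$, it suffices to show that this has probability at most $c^n\theta$.

From $\|w_f+\nabla_fy\|^2\le2$ we get $\sigma\le3$. Translate $y$ so that it vanishes at a fixed root. Round $y/\sigma$ to $\theta z$, where $z$ is integer-valued and vanishes at the root. Round $\sigma$ down to $j\theta$, where $j$ is an integer and $0\le j\le3/\theta$. Since $|Q_f(y)|/\sigma<\theta$, we obtain
$$\big|2w_f\cdot\nabla_fz+j\theta^2\|\nabla_fz\|^2\big|\le c\quad\text{for all }f,\qquad\max_f\|\nabla_fz\|\ge\frac1{2\theta}. \tag{8}$$

For fixed $j$ and $z$, the slab bound shows that (8) has probability at most $\prod_fc/(1+\|\nabla_fz\|)$. Choose a spanning tree $\mathcal T$ that minimizes
$$\Pi=\prod_{f\in\mathcal T}(1+\|\nabla_fz\|).$$
Every edge is spanned by a path in $\mathcal T$, so $\Pi\ge\max_f\|\nabla_fz\|\ge1/(2\theta)$. Using the $m+3$ disjoint trees, the probability of (8) is at most
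$$c^n\Pi^{-(m+3)}\le4c^n\theta^2\prod_{f\in\mathcal T}(1+\|\nabla_fz\|)^{-(m+1)}.$$

The vector $z$ is determined by $\mathcal T$ and its increments on $\mathcal T$. There are at most $2^n$ trees and at most $4/\theta$ values of $j$, and $\sum_{u\in\mathbb Z^m}(1+\|u\|)^{-(m+1)}<\infty$. Summing over all choices gives a total of at most $c^n\theta$. ∎
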